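# The Price of Picking One Point at a Time

Claude

*Autonomous unpublished manuscript*

### A cube-root law for Pick-to-Learn certificates, and how to overcome it

**Summary.** Pick-to-Learn (P2L) designs a decision and certifies its risk from the same $N$ data points. The certificate is known to be valid, and tight as a function of the compression size. This paper asks how close it can come to the *smallest achievable risk* when the synthesis algorithm, the picking order and the stopping rule are all chosen optimally.

For problems with conflicting requirements, the worst-case distance is of order $N^{-1/3}$. The test-set approach attains $N^{-1/2}$, and P2L can match it only by withholding a constant fraction of the data. The cause is that P2L ranks individual points. If sets of $b$ points are ranked instead, the same certificate applies, and on a problem with $d$ conflicts the optimal distance becomes $(d/(bN))^{1/3}+(d/N)^{1/2}$. We also show that one pick of a set can reproduce the Gibbs posterior of PAC-Bayes theory. This gives the square-root rate for every finite decision class and, up to a logarithm, for every class of finite VC dimension.

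## 1. Introduction

A safety certificate is useful only if it is small. When no design meets a specification under all circumstances, the benchmark for a certificate is the risk $R^\star$ of the best admissible design.

The meta-algorithm P2L$^+$ of Paccagnan, Marks, Campi and Garatti [1], which extends [2], leaves the designer much freedom to approach this benchmark. It builds a training list $T$ by repeatedly picking the top data point in an order that may depend arbitrarily on earlier picks. Any synthesis algorithm may be run on $T$, and the stopping rule need not be related to the specification. At termination, the remaining points that violate the specification form a list $U$. The certificate is $(|T|+|U|)/N$ plus a confidence margin.

Further picks can improve the decision and shrink $U$, but they enlarge $T$. This suggests the following question.

> *How close to the optimal risk can the certificate of P2L$^+$ be brought by the best possible way of picking?*

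**Contributions.** We determine the worst-case rate and identify what limits it.

- **A cube-root law.** On a problem with $d$ conflicts (Definition 2), no instance of P2L$^+$ does better than order $(d/N)^{1/3}$. Picking at random attains this rate, with the VC dimension in place of $d$.
- **Necessity of data splitting.** Setting aside $N_i$ points for initialization, as in [1], improves the rate at best to $(d/N_i)^{1/2}$.
- **The value of picking sets.** For picks of at most $b$ points, we find the optimal rate for every $b$ on a basic control problem. The lower bound covers all compression schemes with a locality property of order $b$.
- **Gibbs sampling is a preferent compression.** A draw from the Gibbs posterior can be certified with the P2L bound. For a finite class $\mathcal H$, the expected ratio $(|T|+|U|)/N$ is then at most $R^\star+2\sqrt{\ln|\mathcal H|/N}$.

### 1.1 Related work

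**Bounds for preferent compression.** The certificate of P2L$^+$ comes from Campi and Garatti [3]. Earlier bounds under the same property, there called stability, appear in [7], [8]. Paccagnan and Tirlea [5] proved the bound of [3] tight, and Calafiore [6] found sharp bounds for rules of LP type. Garatti and Campi [4] reduced the margin above $(|T|+|U|)/N$ to $O(N^{-1/2})$ and showed that this leading term is necessary. These works take the compression scheme as given. We optimize over schemes, and find that the leading term of P2L$^+$ approaches $R^\star$ more slowly than the margin vanishes.

**Agnostic compression.** David, Moran and Yehudayoff [10] handle noisy data by compressing a largest consistent subsample, an operation that is not preferent in general. Hanneke and Kontorovich [9] prove a lower bound of order $\sqrt{k\ln(N/k)/N}$ for the worst compression schemes of size $k$. Our lower bound holds for every scheme in the class considered, whatever its size.

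**Interactive learning.** With noise rate $\nu$, reaching excess risk $\epsilon$ takes order $\nu^2/\epsilon^2$ label or class-conditional queries [11], [12]. Charging $1/N$ per query suggests a cube root. Those results do not apply directly here. A pick reveals that everything ranked above it is absent from the dataset. Moreover, picks that end up violated cost nothing, and there may be order $N$ of them.

**PAC-Bayes and other tools.** The Gibbs posterior and its variational characterization are classical [13]. Our representation of it combines an auxiliary random subset, as in Edwards and Sokal [17], with correlated sampling from a shared random sequence [16]. Estimating a cardinality from minima of exponential variables is due to Cohen [15]. Inequality (8) below is a sampling version of de Caen's extension of the Moon–Moser inequality [14].

## 2. The certificate of Pick-to-Learn

We use the notation of [1]. A decision $h\in\mathcal H$ *satisfies* an instance $z\in\mathcal Z$ if $\varphi(h,z)=1$, and *violates* it if $\varphi(h,z)=0$. The dataset $D$ consists of $N$ independent draws from an unknown distribution $\mathbb P_z$. We write
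$$R(h)=\mathbb P_z[z:\varphi(h,z)=0],\qquad R^\star=\inf_{h\in\mathcal H}R(h),$$
and denote by $\mathrm{err}(h)$ the number of points of $D$ that $h$ violates. The VC dimension of the sets $\{z:\varphi(h,z)=0\}$ is $d_{\rm vc}$. Measurability is assumed throughout, and $c,C>0$ are universal constants whose values may change.

Algorithms may be randomized. Each data point carries an independent *tag*, uniform on $(0,1]$ and ignored by $\varphi$. Tags are almost surely distinct, so datasets are treated as sets. An algorithm may also use an independent *seed*, whose law does not depend on $\mathbb P_z$.

**Definition 1 (Preferent scheme).** A preferent scheme consists of a map $D\mapsto T(D)\subseteq D$ on finite datasets and a map $T\mapsto h(T)\in\mathcal H$, such that
$$T(D)\subseteq S\subseteq D\quad\Longrightarrow\quad T(S)=T(D).$$
Its decision is $h=h(T(D))$. We let $U$ be the set of points of $D\setminus T$ that $h$ violates, and put $K=|T|+|U|$.

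The two maps may depend on $N$, on the seed, and on $N_i$ *initialization points* drawn from $\mathbb P_z$ independently of $D$. Structural properties such as preference are required for each fixed value of these inputs. Unless stated otherwise, $N_i=0$.

By [3, Theorem 17], applied conditionally on the seed and the initialization points, every preferent scheme satisfies
$$\mathbb P\{R(h)\le\bar\varepsilon(K,\delta,N)\}\ge1-\delta,\qquad\delta\in(0,1).\tag{1}$$
Here $\bar\varepsilon(N,\delta,N)=1$, and for $k<N$ the value $\bar\varepsilon(k,\delta,N)$ is the root in $[k/N,1]$ of
$$\frac\delta N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-\varepsilon)^{-(N-m)}=1 .$$
This is the certificate of P2L$^+$. For fixed $\delta$, it exceeds $K/N$ by $O(\sqrt{\ln N/N})$ [3, Proposition 8]. It can also be replaced by $K/N+O(N^{-1/2})$ [4].

### 2.1 Problem formulation

The certificate is therefore governed by the ratio $K/N$.

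> **Optimal certification.** Given $(\mathcal H,\mathcal Z,\varphi)$ and $N$, find a scheme in a prescribed family that minimizes the *gap*
> $$\sup_{\mathbb P_z}\big(\mathbb E[K]/N-R^\star\big).$$

**Definition 2 (Conflicts).** A problem *has $d$ conflicts* if there are instances $a_1^\pm,\dots,a_d^\pm$ such that:

1. for each $j$, no decision satisfies both $a_j^+$ and $a_j^-$;
2. for each $\sigma\in\{+,-\}^d$, some decision $h_\sigma$ satisfies $a_1^{\sigma_1},\dots,a_d^{\sigma_d}$.

A *nominal instance* is an instance $a_0$ satisfied by all the $h_\sigma$.

**Example 1 (Scheduled disturbance rejection).** A plant operates in one of $d$ observed modes. An instance $z=(j,w)$ specifies the mode and a disturbance $w\in\{-1,0,1\}$. A decision assigns an input $u_j\in\mathbb R$ to each mode, and the specification is $|u_j+w|\le1/2$. The pairs $(j,\pm1)$ are $d$ conflicts, and $(1,0)$ is nominal, as is seen by taking $u_j=\mp1/2$. Here $d_{\rm vc}=2d$.

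**Example 2 (Classification).** A class of binary classifiers of VC dimension $d$ has $d$ conflicts, given by the two labels of each point of a shattered set. Here $d_{\rm vc}=d$.

All our lower bounds use the distributions $P_\sigma$, $\sigma\in\{+,-\}^d$, given by
$$P_\sigma(a_j^{\sigma_j})=\frac{\nu(1+\gamma)}{2d},\qquad P_\sigma(a_j^{-\sigma_j})=\frac{\nu(1-\gamma)}{2d},\qquad P_\sigma(a_0)=1-\nu.\tag{2}$$
The parameter $\gamma$ lies in $(0,1)$. The parameter $\nu\in(0,1]$ is arbitrary if there is a nominal instance, and equals $1$ otherwise. Under every $P_\sigma$, the optimal risk is $R^\star=\nu(1-\gamma)/2$.

### 2.2 The cube-root law

The next theorem is the case $b=1$ of Theorem 2 in Section 3.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Consider a problem with $d\ge1$ conflicts, let $\nu N\ge C_0d$ and $0\le N_i\le N/C_0$, and put*
$$\eta=\frac1{2000}\min\left\{\Big(\frac{d\nu^2}{N}\Big)^{1/3},\ \Big(\frac{d\nu}{N_i}\Big)^{1/2}\right\},$$
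*where the second term is omitted if $N_i=0$. For a suitable $\gamma$, draw $\sigma$ uniformly and let $\mathbb P_z=P_\sigma$. Then every instance of P2L$^+$ satisfies*
$$\mathbb P\{K/N\le R^\star+\eta\}\le e^{-d/15},\qquad \mathbb E[K]/N\ge R^\star+\eta/20.\tag{3}$$
*The value of $\gamma$ does not depend on the instance of P2L$^+$.*

**Corollary 1.** *For a problem with $d\ge1$ conflicts and $N\ge\max\{C_0d,d_{\rm vc}\}$, the infimum of the gap over all instances of P2L$^+$ lies between $c\,(d/N)^{1/3}$ and $C\,(d_{\rm vc}/N)^{1/3}$. In Examples 1 and 2 it is of order $(d/N)^{1/3}$.*

*Proof.* The lower bound is (3) with $\nu=1$.

For the upper bound, order the points by their tags, stop after $M=\lceil d_{\rm vc}^{1/3}N^{2/3}\rceil$ picks, and minimize the number of violations on $T$. The instances in $T$ and in $D\setminus T$ form two independent i.i.d. samples. Hence $\mathbb E[K]=M+(N-M)\mathbb E[R(h)]$. The claim follows from the standard bound $\mathbb E[R(h)]\le R^\star+C\sqrt{d_{\rm vc}/M}$ for empirical risk minimization [18]. ∎

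**Comparison with the test-set approach.** Minimize the empirical risk on half of the data and apply Hoeffding's inequality to the other half. The resulting certificate has expectation at most $R^\star+C\sqrt{(d_{\rm vc}+\ln(1/\delta))/N}$. By Theorem 1, P2L$^+$ attains the order $N^{-1/2}$ only if $N_i$ is at least proportional to $N$. For fixed $d$, an initialization set of size $O(N^{2/3})$ does not change the rate.

**Trying several runs.** Remark 2 of [1] proposes running all $N$ stopping times and keeping the best certificate. By (3), the probability that any of $J$ prespecified runs has $K/N\le R^\star+\eta$ is at most $Je^{-d/15}$. For $J=N$ and $d\ge30\ln N$, this is at most $1/N$. Some restriction on $J$ is necessary, since $2^d$ runs can try every $h_\sigma$.

**Scope.** Theorem 1 concerns the certificate, and does not say that the actual risk is large. It is a worst-case statement about rates. The constants are not optimized and $C_0$ is very large, so the theorem is compatible with the favorable experiments in [1].

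## 3. An extended framework: picking sets

We now let the order rank sets of points. Algorithm 1 keeps a *record*, namely the list of sets picked so far. The designer specifies three functions of the record: a total order on sets of at most $b$ points, a stopping rule, and a decision $L$. The algorithm is required to halt on every finite dataset.

> **Algorithm 1: Meta-algorithm P2L$^{[b]}$**
> 1. Initialize the record $\mathcal S$ as the empty list.
> 2. **While** the stopping rule does not hold at $\mathcal S$:
>    - find the top set, in the order $\le_{\mathcal S}$, among the subsets of $D$ of size at most $b$, including $\emptyset$;
>    - append this set to $\mathcal S$.
> 3. **Return** $h=L(\mathcal S)$, the union $T$ of the sets in $\mathcal S$, and $U$.

P2L$^+$ is an instance with $b=1$. Singletons are ranked like their points, with tags separating copies. The empty set takes the place of $\tt Stop$, and points already picked are ranked last. The algorithm halts once it picks $\emptyset$.

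Ranking sets differs from appending the $b$ highest individual points at once. The latter is still P2L$^+$, with the order held fixed for $b$ steps.

Our lower bound uses only preference and the following property.

**Definition 3 (Locality).** A preferent scheme is *$b$-local* if, whenever $T(S)=S$ and $T(S\cup X)\ne S$, there is $Z\subseteq X$ with $|Z|\le b$ and $T(S\cup Z)\ne S$.

For $b=1$, this is a deterministic form of the non-associativity property of [3].

**Lemma 1.** *Every instance of P2L$^{[b]}$ is a $b$-local preferent scheme. In particular, it satisfies (1).*

*Proof.* Let $T(D)\subseteq S\subseteq D$. Every set picked from $D$ is available in $S$, and $S$ offers no new competitor. By induction, the records on $S$ and $D$ coincide. This proves preference, and shows that the decision is a function of $T(D)$.

Now suppose that $T(S)=S\ne T(S\cup X)$. Stopping depends only on the record, so there is a first step at which the runs on $S$ and $S\cup X$ pick different sets. The set $B$ then picked from $S\cup X$ is not contained in $S$. The run on $S\cup B$ agrees with the run on $S\cup X$ up to and including this step. Hence $T(S\cup B)\neq S$, and we take $Z=B\setminus S$. ∎

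**Theorem 2.** *There is a universal constant $C_0$ with the following property. Consider a problem with $d\ge1$ conflicts, let $b\ge1$, $\nu N\ge C_0b^2d$ and $0\le N_i\le N/C_0$, and put*
$$\gamma=\frac1{10}\min\left\{\Big(\frac d{b\nu N}\Big)^{1/3},\ \Big(\frac d{\nu N_i}\Big)^{1/2}\right\},\qquad \eta=\frac{\nu\gamma}{200}.$$
*Draw $\sigma$ uniformly and let $\mathbb P_z=P_\sigma$. Then (3) holds for every $b$-local preferent scheme.*

The proof is deferred to the Appendix. Its main step concerns the deletion of a fraction $\gamma$ of the data in a region from which at most $m$ points are retained. Such a deletion is likely to hit a retained point once there are about $1/\gamma$ of them. For a $b$-local scheme, however, an event concerning $T$ cannot pass from likely to unlikely unless $m$ is of order at least $1/(b\gamma^2)$. Resolving a conflict thus costs about $1/(b\gamma^2)$ retained points, whereas resolving it wrongly costs about $\gamma\nu N/d$ extra violations. The first term in the definition of $\gamma$ balances these two costs.

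### 3.1 The optimal gap for every set size

The constructions below attach random numbers to sets of points. For this purpose, fix a large integer $\Lambda$ and call $\lceil\Lambda\cdot\text{tag}\rceil$ the *name* of a point. Names are independent of the instances, and are all distinct with probability at least $1-N^2/\Lambda$.

**Theorem 3.**

*(i) If $\mathcal Z$ has $\zeta\le N$ elements, then for every $b$ some instance of P2L$^{[b]}$ has gap at most $9\max\{(\zeta/(bN))^{1/3},(\zeta/N)^{1/2}\}$.*

*(ii) If the problem has $d\le N$ conflicts, then every preferent scheme has gap at least $\frac1{12}(d/N)^{1/2}$.*

*(iii) In Example 1 with $N\ge3d$, the optimal gap among $b$-local schemes is, up to universal constants,*
$$\Big(\frac d{bN}\Big)^{1/3}+\Big(\frac dN\Big)^{1/2},$$
*and P2L$^{[b]}$ attains this order.*

*Proof.* (i) Suppose first that $\zeta b^2\le N$, and put $r=\lceil4(N/(\zeta b^2))^{2/3}\rceil\ge4$. For each $t\le r$, the seed assigns an independent standard exponential variable to every ordered $b$-tuple of names, with repetitions allowed. For a nonempty set $S$, let $e_t(S)$ be the smallest of these variables among the tuples formed from names of points in $S$.

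The algorithm makes one pick for each pair $(a,t)\in\mathcal Z\times\{1,\dots,r\}$. At this step, the nonempty sets consisting only of copies of $a$ come first, and smaller values of $e_t$ are preferred. The empty set comes next, followed by all other sets. Ties are broken lexicographically by tags.

Condition on a dataset with distinct names, and let $n_a$ be the number of copies of $a$. If $n_a=0$, the picks for $a$ are empty and we set $\hat n_a=0$. Otherwise, the $r$ values $e_t$ of the picked sets are independent exponentials of rate $n_a^b$. Let $\hat n_a$ be their mean raised to the power $-1/b$. Then $\hat n_a=n_a\xi^{-1/b}$, where $\xi$ is the mean of $r$ standard exponentials. Considering $\xi\le1$ and $\xi\ge1$ separately gives
$$|\xi^{-1/b}-1|\le\frac{|\xi^{-1}-1|+|\xi-1|}b .$$
Moreover,
$$\mathbb E(\xi-1)^2=\frac1r,\qquad \mathbb E(\xi^{-1}-1)^2=\frac{r+2}{(r-1)(r-2)}\le\frac4r .$$
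Therefore $\mathbb E\sum_a|\hat n_a-n_a|\le3N/(b\sqrt r)$.

Let $L$ minimize $\sum_a\hat n_a(1-\varphi(h,a))$. Its decision satisfies $\mathrm{err}(h)\le\min_{h'}\mathrm{err}(h')+\sum_a|\hat n_a-n_a|$. Since $|T|\le\zeta rb$,
$$\frac{\mathbb E[K]}N-R^\star\le\frac{\zeta rb}N+\frac3{b\sqrt r}+\frac{N^2}\Lambda\le\Big(5+\frac32\Big)\Big(\frac\zeta{bN}\Big)^{1/3}+\frac{N^2}\Lambda .$$
For large $\Lambda$, this is at most $7(\zeta/(bN))^{1/3}$. If $\zeta b^2>N$, use the same construction with set size $\lfloor\sqrt{N/\zeta}\rfloor\ge\frac12\sqrt{N/\zeta}$.

(ii) Let $h'$ be the decision of the scheme on the first $N-1$ points. If the last point $z_N$ is not in $T\cup U$, preference gives $h'=h$, so $h'$ satisfies $z_N$. By exchangeability, $\mathbb E[K]/N\ge\mathbb E[R(h')]$.

We finish with the usual hypercube argument [19, Chapter 14]. Take $\nu=1$ and $\gamma=\frac14\sqrt{d/N}$ in (2). Then
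$$R(h')-R^\star\ge\frac\gamma d\,\big|\{j:h'\text{ violates }a_j^{\sigma_j}\}\big| .$$
If $\sigma$ and $\sigma'$ differ only at $j$, the Kullback–Leibler divergence between the two laws of the data is at most $N\frac\gamma d\ln\frac{1+\gamma}{1-\gamma}\le\frac3{16}$. By Pinsker's inequality, their total variation distance is below $1/3$. Every decision violates one of $a_j^\pm$. Hence, on average over $\sigma$, the decision $h'$ violates $a_j^{\sigma_j}$ with probability at least $1/3$. The gap is thus at least $\gamma/3$.

(iii) The upper bound is (i) with $\zeta=3d$. If $N\ge C_0b^2d$, the lower bound follows from Theorem 2 and (ii). Otherwise $(d/(bN))^{1/3}\le C_0^{1/6}(d/N)^{1/2}$, and (ii) suffices. ∎

In Example 1, sets of size of order $\sqrt{N/d}$ are therefore necessary and sufficient for the test-set rate.

## 4. The Gibbs posterior as a single pick

The construction in Theorem 3 counts the copies of every instance, which is not possible in a general problem. Algorithm 2 needs no structure on $\mathcal Z$. Its inputs are a prior $\mathcal P$ on $\mathcal H$ and a number $p\in(0,1)$, both fixed before the data are seen.

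> **Algorithm 2: Gibbs pick**
> 1. **Repeat**, with fresh randomness:
>    - draw $h\sim\mathcal P$;
>    - form $T$ by including each point of $D$ independently with probability $p$;
>
>    **until** $h$ satisfies every point of $T$.
> 2. **Return** the last $h$ and $T$, and the set $U$ of points of $D$ that $h$ violates.

The loop may inspect the whole dataset many times. Nevertheless, only its last trial has to be charged in the certificate.

**Theorem 4.** *Let $\lambda=-\ln(1-p)$. Algorithm 2 has the following properties.*

*(i) Given $D$, the decision follows the Gibbs posterior $\mathcal G(dh)\propto e^{-\lambda\,\mathrm{err}(h)}\mathcal P(dh)$. Given $D$ and $h$, we have $|U|=\mathrm{err}(h)$ and $|T|\sim\mathrm{Bin}(N-\mathrm{err}(h),p)$.*

*(ii) For every $\Lambda$, there is an instance of P2L$^{[\Lambda]}$ that makes one pick and has the same output law as Algorithm 2 on every dataset with distinct names. The certificate (1) holds for Algorithm 2 itself, with $K=|T|+|U|$.*

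*(iii) For every distribution $\mathcal Q$ on $\mathcal H$,*
$$\frac{\mathbb E[K]}N\le\int R\,d\mathcal Q+p+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}{pN}.\tag{4}$$

*Proof.* (i) A trial succeeds with probability at least $(1-p)^N$, so the loop ends almost surely. The law of its output is proportional to
$$\mathcal P(dh)\,p^{|T|}(1-p)^{N-|T|}\,\mathbf 1\{T\subseteq D,\ h\text{ satisfies all of }T\}.\tag{5}$$
Summing over $T$ gives $\mathcal P(dh)(1-p)^{\mathrm{err}(h)}$. Given $h$, each satisfied point belongs to $T$ independently with probability $p$.

(ii) Let the seed be an i.i.d. sequence $(h_t,I_t)_{t\ge1}$. Here $h_t\sim\mathcal P$, and $I_t$ is an independent subset of $\{1,\dots,\Lambda\}$ that contains each name independently with probability $p$.

For a set $S$ of points, let $\tau(S)$ be the first $t$ such that the names in $S$ are distinct, form exactly $I_t$, and belong to points satisfied by $h_t$. Put $\tau(S)=\infty$ if there is no such $t$. Almost surely, $\tau(\emptyset)<\infty$. Pick the subset $S\subseteq D$ with the smallest $\tau(S)$, breaking ties by tags, and return $h_{\tau(S)}$.

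If the names in $D$ are distinct, this selects the first $t$ for which every element of $I_t$ is the name of a point of $D$ satisfied by $h_t$. The output law is thus proportional to (5) with $(1-p)^{\Lambda-|T|}$ in place of $(1-p)^{N-|T|}$. The two expressions differ by a constant factor, so the laws coincide.

By Lemma 1, the one-pick scheme satisfies (1). The certificate of Algorithm 2 therefore fails with probability at most $\delta+N^2/\Lambda$. Since Algorithm 2 does not depend on $\Lambda$, we may let $\Lambda\to\infty$.

(iii) The Gibbs posterior minimizes $\int\mathrm{err}\,d\mathcal Q+\mathrm{KL}(\mathcal Q\|\mathcal P)/\lambda$ over $\mathcal Q$, because this expression equals $\mathrm{KL}(\mathcal Q\|\mathcal G)/\lambda$ plus a constant. Since $\lambda\ge p$, part (i) gives
$$\mathbb E[K\mid D]\le pN+\int\mathrm{err}\,d\mathcal G\le pN+\int\mathrm{err}\,d\mathcal Q+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}p .$$
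Taking expectations proves (4). ∎

**Corollary 2.** *If $0<\ln|\mathcal H|<N$, Algorithm 2 with the uniform prior and $p=\sqrt{\ln|\mathcal H|/N}$ has gap at most $2\sqrt{\ln|\mathcal H|/N}$. If $1\le d_{\rm vc}\le N$, some instance of Algorithm 1 has gap at most*
$$C\sqrt{\frac{d_{\rm vc}\ln(eN/d_{\rm vc})}N}.$$

*Proof.* For the first claim, let $\mathcal Q$ in (4) be concentrated on an optimal decision.

For the second, put $\ell=d_{\rm vc}\ln(eN/d_{\rm vc})\le N$, $M=\lceil\sqrt{\ell N}\rceil$ and $p=\frac12\sqrt{\ell/N}$. First pick the $M$ points with the smallest tags. By Sauer's lemma, decisions exhibit at most $e^\ell$ patterns of satisfaction on these points. Choose one representative decision per pattern, and let $\mathcal P$ be uniform on the representatives. Then make the pick of Theorem 4(ii) among the remaining points, generating the $h_t$ from uniform variables in the seed. The whole procedure is an instance of Algorithm 1.

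Fix $h^\circ\in\mathcal H$, and let $h'$ be the representative of its pattern. The two decisions agree on $M$ i.i.d. points. The VC bound for consistent rules [19, Section 12.7] gives
$$\mathbb E\,\mathbb P_z[z:\varphi(h',z)\ne\varphi(h^\circ,z)]\le\frac{Cd_{\rm vc}\ln(eM/d_{\rm vc})}M\le\frac{C\ell}M .$$
Conditionally on the first $M$ picks, the remaining instances are i.i.d. Applying (4) to them, with $\mathcal Q$ concentrated on $h'$, yields
$$\frac{\mathbb E[K]}N\le R(h^\circ)+\frac MN+\frac{C\ell}M+p+\frac\ell{pN}+\frac{N^2}\Lambda .$$
Take $\Lambda$ large and pass to the infimum over $h^\circ$. ∎

**Connection with PAC-Bayes.** The optimal control experiment in [1] compares P2L with a draw from a Gibbs posterior. Theorem 4 places the two designs in one framework. The divergence from the prior enters only the performance estimate (4), and is not needed to evaluate the certificate.

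**Computation.** The order on sets is used only in the proof, and the rejection loop, which can be slow, need not be run. By Theorem 4(i), it suffices to draw $h$ with any exact Gibbs sampler and to add one binomial variable to $\mathrm{err}(h)$.

**Optimality.** Theorem 3(ii), applied to a class of $2^d$ decisions with $d$ conflicts, shows that the order $\sqrt{\ln|\mathcal H|/N}$ cannot be improved in general. We do not know whether the logarithm in the bound for VC classes can be removed.

## Appendix: Proof of Theorem 2

### A deletion lemma

Fix a $b$-local preferent scheme, together with the values of its seed and initialization points. Let $G$ be a set of tagged points, $\mu$ a distribution on $G$ with uniform tags, and $Y$ a finite dataset disjoint from $G$. Write $X_i$ for a sample of $i$ independent points from $\mu$. For a family $\mathcal A$ of finite sets, put
$$F_i(\mathcal A)=\mathbb P\{T(Y\cup X_i)\in\mathcal A\}.$$

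**Lemma 2.** *Suppose that every member of $\mathcal A$ has at most $m$ points in $G$. Let $n\ge1$ and $\Delta\ge0$ be integers with $m\le n/4$ and $\Delta\le n/(8b)$, and put $\kappa=\exp(22\,bm\Delta^2/n^2)$. Then, for every $s\ge1$,*
$$F_n(\mathcal A)\le s\kappa\,F_{n-\Delta}(\mathcal A)+\frac1{4s}.$$

*Proof.* **Reduction to one compressed set.** Fix $Y'\subseteq Y$ and a set $S$ of $k\le m$ points in $G$, and let $V=Y'\cup S$. Call a set $X$ of further points of $G$ *quiet* if $T(Y\cup S\cup X)=V$. Define
$$q(j)=\mathbb P\{X_j\text{ is quiet}\},\qquad f(i)=\binom ikq(i-k).$$
By exchangeability, for $i\ge m$,
$$F_i(\mathcal A)=\sum_{Y'\subseteq Y}\sum_{k\le m}\int\mathbf 1\{Y'\cup S\in\mathcal A\}\,f(i)\,d\mu^k(S).\tag{6}$$
We will prove that, for every $Y'$ and $S$,
$$f(n)\le f(n-\Delta)\qquad\text{or}\qquad f(n)^2\le\kappa\,f(n-\Delta)f(n+\Delta).\tag{7}$$
In either case, $f(n)\le s\kappa f(n-\Delta)+f(n+\Delta)/(4s)$. The lemma then follows from (6) and $F_{n+\Delta}(\mathcal A)\le1$.

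Assume from now on that $f(n)>f(n-\Delta)$. In particular, $\Delta\ge1$ and $q(n-k)>0$.

**Structure of quiet sets.** By preference, subsets of quiet sets are quiet. Hence $q$ is nonincreasing, the empty set is quiet, and $T(V)=V$.

If $X$ is not quiet, locality gives $Z\subseteq(Y\setminus Y')\cup X$ with $|Z|\le b$ and $T(V\cup Z)\ne V$. The set $Z\cap X$ cannot be quiet, since preference would then force $T(V\cup Z)=V$. Thus every non-quiet set contains a non-quiet subset of size at most $b$.

**A Moon–Moser inequality.** When $q(j)>0$, put $u_j=1-q(j+1)/q(j)$. We claim that, for $j\ge1$ with $q(j)>0$,
$$\Big(1-\frac{b-1}j\Big)u_j\le u_{j-1}.\tag{8}$$
Draw $x_1,\dots,x_j,y$ independently from $\mu$. Condition on $x_1,\dots,x_{j-1}$ and apply the Cauchy–Schwarz inequality. This shows that $\{x_1,\dots,x_j\}$ and $\{x_1,\dots,x_{j-1},y\}$ are both quiet with probability at least $q(j)^2/q(j-1)$.

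Next consider the event that $\{x_1,\dots,x_j\}$ is quiet and $\{x_1,\dots,x_j,y\}$ is not. It has probability $q(j)-q(j+1)$. On this event there is a non-quiet subset of size at most $b$, and it must contain $y$. Hence at most $b-1$ of the points $x_t$ are such that removing $x_t$ makes the larger set quiet. By exchangeability of the $x_t$,
$$\frac{q(j)^2}{q(j-1)}\le q(j+1)+\frac{b-1}j\big(q(j)-q(j+1)\big).$$
Dividing by $q(j)$ gives (8).

**Comparison of successive ratios.** Put $v_i=u_{i-k}$ and $w_i=k/(i+1)$, so that
$$r_i:=\frac{f(i+1)}{f(i)}=\frac{1-v_i}{1-w_i}.$$
Let $l$ maximize $r_l$ over $n-\Delta\le l<n$. Since $f(n)>f(n-\Delta)$, we have $r_l>1$, and hence
$$v_l<w_l\le\frac{8m}{7n}\le\frac27 .$$

Let $n\le i<n+\Delta$, and apply (8) for $j=l+1-k,\dots,i-k$. There are fewer than $2\Delta$ such indices, and each is at least $n/2$. With $\beta=4(b-1)\Delta/n\le1/2$, we obtain
$$v_i\le\frac{v_l}{1-\beta}\le(1+2\beta)v_l\le\frac47 .$$
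This estimate also shows, by induction on $i$, that $q(i+1-k)>0$. All the ratios above are therefore defined.

Since $w_l-w_i\le2\Delta w_l/n$, it follows that
$$\frac{r_l}{r_i}=\Big(1+\frac{v_i-v_l}{1-v_i}\Big)\Big(1+\frac{w_l-w_i}{1-w_l}\Big)\le\exp\left(\Big(\frac{64}3(b-1)+\frac{16}5\Big)\frac{m\Delta}{n^2}\right)\le\kappa^{1/\Delta}.$$
Multiplying over $n\le i<n+\Delta$ yields
$$\frac{f(n)}{f(n-\Delta)}\le r_l^\Delta\le\kappa\,\frac{f(n+\Delta)}{f(n)},$$
which is (7). ∎

### From the lemma to the theorem

Put $\bar N=\nu N$, so that $N\eta=\gamma\bar N/200$. The definition of $\gamma$ gives
$$b\gamma^3\bar N\le d/1000,\qquad \gamma^2\nu N_i\le d/100.\tag{9}$$
For $C_0\ge1$, the hypotheses give $\gamma\le C_0^{-1/3}/(10b)$ and $\gamma^2\bar N\ge C_0^{1/3}d/100$. We fix $C_0$ so large that
$$\gamma\le\frac1{48b},\qquad\gamma^2\bar N\ge10^9d.\tag{10}$$
Write $\mathbb P_\sigma$ for probability given $\sigma$. We identify a set of instances with the set of their tagged copies.

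**Step 1: consequences of a small $K$.** For $W\subseteq\{1,\dots,d\}$, define
$$G_{\sigma,W}=\{a_j^{\sigma_j}:j\notin W\},\qquad B_{\sigma,W}=\{a_j^{\sigma_j}:j\in W\}\cup\{a_j^{-\sigma_j}:j\notin W\}.$$
Then $P_\sigma(B_{\sigma,W})=R^\star+\nu\gamma|W|/d$. By Chernoff's bound and (10), outside an event of probability at most $2^de^{-\gamma^2\bar N/80000}\le e^{-10d}$, we have
$$|D\cap B_{\sigma,W}|\ge NR^\star+\gamma\bar N|W|/d-N\eta\qquad\text{for all }W.\tag{11}$$

Let $W$ be the set of indices $j$ for which the returned decision violates $a_j^{\sigma_j}$. This decision satisfies all of $G_{\sigma,W}$ and violates all of $B_{\sigma,W}$. Every violated data point lies in $T\cup U$, so
$$K\ge|D\cap B_{\sigma,W}|+|T\cap G_{\sigma,W}|.\tag{12}$$
If (11) holds and $K\le NR^\star+N\eta$, it follows that
$$|W|\le d/100,\qquad|T\cap G_{\sigma,W}|\le m:=\gamma\bar N/100 .$$

Let $\mathcal A_{\sigma,W}$ be the family of finite sets $T$ such that $|T\cap G_{\sigma,W}|\le m$ and $h(T)$ satisfies all of $G_{\sigma,W}$. This family depends on the seed and the initialization points. We have shown that
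$$\mathbb P_\sigma\{K/N\le R^\star+\eta\}\le e^{-10d}+\sum_{|W|\le d/100}\mathbb P_\sigma\{T(D)\in\mathcal A_{\sigma,W}\}.\tag{13}$$

In Steps 2 to 4, fix $W$ with $|W|\le d/100$, and fix the signs $\sigma_j$ for $j\in W$. The other $g=d-|W|\ge0.99d$ signs are called *free*.

**Step 2: the initialization points.** Let $P^0$ be obtained from $P_\sigma$ by giving mass $\nu/(2d)$ to both $a_j^+$ and $a_j^-$ for every $j\notin W$. This distribution does not depend on the free signs. Let $\mathbb P'_\sigma$ describe the experiment in which the initialization points come from $P^0$, while $D$ still comes from $P_\sigma$.

Under $\mathbb P'_\sigma$, the likelihood ratio $d\mathbb P_\sigma/d\mathbb P'_\sigma$ has second moment $(1+\gamma^2\nu g/d)^{N_i}$. By (9), this is at most $e^{0.01d}$. The Cauchy–Schwarz inequality gives
$$\mathbb P_\sigma\{T(D)\in\mathcal A_{\sigma,W}\}\le\big(e^{0.01d}\,\mathbb P'_\sigma\{T(D)\in\mathcal A_{\sigma,W}\}\big)^{1/2}.\tag{14}$$

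**Step 3: erasing the free signs.** Delete each point of $D\cap G_{\sigma,W}$ independently with probability $2\gamma/(1+\gamma)$, and call the remaining dataset $\tilde D$. For $j\notin W$, a draw now produces a surviving copy of $a_j^+$ with probability $\nu(1-\gamma)/(2d)$, and the same holds for $a_j^-$. Hence the law of $\tilde D$ does not depend on the free signs.

Let $n=|D\cap G_{\sigma,W}|$, and let $\Delta$ be the number of deleted points. Both are binomial, with $\mathbb E[n]\ge0.495\bar N$ and $\mathbb E[\Delta]\le\gamma\bar N$. Outside an event of probability at most $e^{-\bar N/40}+e^{-\gamma\bar N/3}\le e^{-10d}$, we have $n\ge\bar N/3$ and $\Delta\le2\gamma\bar N$. In that case, (9) and (10) give
$$m\le\frac n4,\qquad\frac\Delta n\le6\gamma\le\frac1{8b},\qquad\frac{22\,bm\Delta^2}{n^2}\le8b\gamma^3\bar N\le0.008d .$$

Condition on the seed, the initialization points, $Y=D\setminus G_{\sigma,W}$, $n$ and $\Delta$. The parts of $D$ and $\tilde D$ in $G_{\sigma,W}$ are then i.i.d. samples of sizes $n$ and $n-\Delta$ from the same distribution. Applying Lemma 2 and removing the conditioning, we obtain, for every $s\ge1$,
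$$\mathbb P'_\sigma\{T(D)\in\mathcal A_{\sigma,W}\}\le se^{0.008d}\,\mathbb P'_\sigma\{T(\tilde D)\in\mathcal A_{\sigma,W}\}+\frac1{4s}+e^{-10d}.\tag{15}$$

**Step 4: averaging over the free signs.** No decision satisfies both sides of a conflict. Thus, for a fixed seed and initialization, the families $\mathcal A_{\sigma,W}$ are disjoint as the free signs vary. Under $\mathbb P'_\sigma$, the joint law of the seed, the initialization and $\tilde D$ does not depend on these signs. The probability on the right of (15) therefore has average at most $2^{-g}$.

Choose $s=\max\{1,2^{g/2-1}\}$. The quantity $s2^{-g}+1/(4s)$ equals $3/4$ for $g=1$ and $2^{-g/2}$ for $g\ge2$, so it is always at most $(3/4)^g$. The average of the left side of (15) is thus at most
$$e^{0.008d}(3/4)^{0.99d}+e^{-10d}\le e^{-0.27d}.$$
By (14) and Jensen's inequality, the average of $\mathbb P_\sigma\{T(D)\in\mathcal A_{\sigma,W}\}$ is at most $e^{-0.13d}$.

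**Step 5: conclusion.** By the entropy bound for binomial sums, there are at most $e^{0.06d}$ sets $W$ with $|W|\le d/100$. Averaging (13) over $\sigma$ gives
$$\mathbb P\{K/N\le R^\star+\eta\}\le e^{-10d}+e^{-0.07d}\le e^{-d/15},$$
which is the first part of (3).

For the second part, let $n_a$ be the number of copies of $a$ in $D$. By (12),
$$K-NR^\star\ge-\sum_a|n_a-NP_\sigma(a)|,$$
where $a$ ranges over the $2d$ conflicting instances. The sum has expectation at most $\sum_a\sqrt{NP_\sigma(a)}\le\sqrt{2d\bar N}$. Combining this with the first part and with (10), we get
$$\mathbb E[K]-NR^\star\ge(1-e^{-1/15})N\eta-\sqrt{2d\bar N}\ge N\eta/20 .\qquad∎$$
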